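\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Local Entropy Contraction and Finite Fundamental Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a connected, locally finite, weighted simplicial complex has a finite fundamental group if its vertex links contract relative entropy by a fixed factor greater than $3/2$.
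For tripartite two-dimensional complexes any factor greater than $\sqrt2$ suffices, and $\sqrt2$ is optimal when infinite complexes are allowed.
This is an entropic counterpart of \.Zuk's criterion, in which variance contraction gives property~(T) but not finiteness.
\end{abstract}

\maketitle

\section{Introduction}

The method of \citet{Gar73} deduces global properties of a simplicial complex from the eigenvalues of its links.
For example, if every vertex link of a finite connected two-dimensional complex has second eigenvalue $\lambda_2<1/2$, then the fundamental group has Kazhdan's property~(T) \citep{BS97,Zuk03}.
The same computation underlies the trickling down theorem of \citet{Opp18}, which combines with the work of \citet{AL20} to bound mixing times.
However, no positive bound on the eigenvalues limits the size of the fundamental group.
Ramanujan complexes \citep{LSV05} have links with arbitrarily small $\lambda_2$, and their fundamental groups are infinite.

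\citet{GM20} and \citet{CLV21} showed that the local-to-global principle for mixing survives when variance is replaced by relative entropy.
They assume that passing from the edges of a link to its vertices shrinks relative entropy by a factor $s>1$.
(See Section~\ref{sec:prelim} for definitions.)
Matroids have $s=2$ \citep{CGM21}.
The corresponding factor for variances is $2/(1+\lambda_2)$, so \.Zuk's condition reads $s>4/3$.
What does the entropic hypothesis say about the topology of the complex?

Our main result, Theorem~\ref{thm:main}, is that it forces finiteness.
If every vertex link of a connected, locally finite, weighted complex contracts entropy by a fixed factor $s>3/2$, then the total weight and the fundamental group are both finite.
For tripartite two-dimensional complexes, $s>\sqrt2$ is enough.
This constant is optimal, since for each $s<\sqrt2$ a weighted infinite cylinder is a tripartite counterexample (Theorem~\ref{thm:tight}).
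For a finite complex on $N$ vertices, the group has order at most $2N^{(2-s)/(2s-3)}$ in the first case and at most $N^{(2-s)/(s^2-2)}$ in the second (Corollary~\ref{cor:order}).
The latter exponent is asymptotically optimal as $s\to2$ (Proposition~\ref{prop:random}).
In particular we bound the torsion in the first integral homology group, which Garland's method does not see.

There is also a version in every dimension (Theorem~\ref{thm:homotopy}).
Consider a finite connected complex with connected links and facets of cardinality $d$.
If its links of codimension two contract variance by a factor greater than $2-2/d$, then Garland's theorem says that its reduced rational homology vanishes below the top dimension.
If they contract entropy by a factor greater than $2-1/d$, then we show that all its homotopy groups below the top dimension are finite.

To bound the order of the group we need entropy contraction to descend from the vertex links to the whole complex.
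Such a descent was asked for by \citet{GM20}.
For finite connected tripartite complexes with $s>\sqrt2$ we determine its exact form, $s\mapsto s+1-2/s$ (Theorems~\ref{thm:descent} and~\ref{thm:tight}).
Oppenheim's bound for variances is $s\mapsto4-4/s$, so it does not carry over to entropy.

The closest earlier results that we know are of two kinds.
Versions of \.Zuk's criterion for $L^p$ spaces \citep{Bou12,dLdlS21} strengthen property~(T), but they apply to many infinite groups.
Positive Bakry--\'Emery curvature gives a finite fundamental group for weighted manifolds \citep{WW09} and for graphs \citep{KMY21}, as in the Bonnet--Myers theorem.
For graphs this is a pointwise condition on balls of radius two, whereas ours is a functional inequality in each link separately.
Our proof follows the pattern of the normal subgroup theorem of \citet{Mar91}, in playing a spectral gap against amenability.

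Two gaps remain.
Without the partite assumption we only locate the threshold between $\sqrt2$ and $3/2$.
Also, our counterexample at $\sqrt2$ is infinite, and for finite tripartite complexes we only locate the threshold between $4/3$ and $\sqrt2$ (Section~\ref{sec:comparison}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Simplicial complexes and covers}

Throughout, $\cC$ is a pure simplicial complex whose facets have cardinality $d\ge3$.
It may be infinite, but it is \emph{locally finite}, meaning that each vertex lies in finitely many facets.
Every facet $\sigma$ has a weight $w(\sigma)>0$.
The total weight $w(\cC)$ may be infinite, and for finite complexes we normalise it to $1$.
We call $\cC$ \emph{tripartite} if $d=3$ and its vertices split into colours $V_1,V_2,V_3$ so that each facet has one vertex of each colour.

Share the weight of each facet equally among its orderings $(x_1,\dots,x_d)$.
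We write $\int$ for integration against the resulting measure, and $\mu$ for its marginal on one coordinate.
The walk on the vertices is the operator
\[
  Gg(z):=\Ex[g(x_2)\mid x_1=z].
\]
It is self-adjoint on $L^2(\mu)$ and is a contraction on every $L^t(\mu)$.

Let $S$ be a nonempty face with $\abs S\le d-2$.
Given that the first $\abs S$ coordinates form $S$, the next two coordinates are a random edge of the link of $S$.
When we speak of a \emph{link} we mean this finite weighted graph.
For a vertex $z$, each endpoint of the random edge has distribution $G(z,\cdot)$.
If $\cC$ is finite, then $(x_1,x_2)$ defines the \emph{graph of $\cC$} in the same way.

If $\cC$ is connected, give each facet of its universal cover $\widetilde\cC$ the weight of its image.
Then $\widetilde\cC$ is connected and has the same weighted links as $\cC$.
It is tripartite if $\cC$ is, and
\begin{equation}\label{eqn:cover}
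  w(\widetilde\cC)=\abs{\pi_1(\cC)}\cdot w(\cC).
\end{equation}

\subsection{Local walks and entropy contraction}

Let $(X,Y)$ be a random edge of a finite weighted graph, with its endpoints in random order.
For a function $f\ge0$ on the edges, let $f^{(1)}(v):=\Ex[f(\{X,Y\})\mid X=v]$.
As usual $\Ent(f):=\Ex f\log f-\Ex f\log\Ex f$.
The graph is \emph{$s$-contracting} if
\begin{equation}\label{eqn:local}
  \Ent(f)\ge s\Ent\big(f^{(1)}\big)\qquad\text{for all }f\ge0.
\end{equation}
This is the local inequality of \citet{GM20}.
We always take $1<s\le2$, and we use the parameters
\[
  p:=2/s\qquad\text{and}\qquad a:=p-1.
\]

The following duality is standard \citep{AG76,CCE09}.
We include the short proof.

\begin{lemma}\label{lem:dual}
A graph is $s$-contracting if and only if
\begin{equation}\label{eqn:hyper}
  \Ex g(X)g(Y)\le\big(\Ex g(X)^p\big)^{2/p}\qquad\text{for all }g\ge0.
\end{equation}
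In that case $\lambda_2\le a$, so the graph is connected.
Moreover, if $f$ attains equality in \eqref{eqn:local}, then $g=(f^{(1)})^{1/p}$ attains equality in \eqref{eqn:hyper}.
\end{lemma}

\begin{proof}
We use the Gibbs variational principle: if $\Ex f=1$, then $\Ent(f)\ge\Ex f\varphi-\log\Ex e^\varphi$ for every $\varphi$.
Assume \eqref{eqn:local}.
Let $Z=\Ex g(X)g(Y)>0$ and $f=g(X)g(Y)/Z$.
Then
\[
  \log Z=s\Ex\big[f^{(1)}\log g^p\big]-\Ent(f)\le s\Ent\big(f^{(1)}\big)+s\log\Ex g^p-\Ent(f)\le s\log\Ex g^p.
\]
Conversely, let $\Ex f=1$ and $g=(f^{(1)})^{1/p}$, so that $\Ex g^p=1$.
The choice $e^\varphi=g(X)g(Y)$ gives
\[
  \Ent(f)\ge s\Ent\big(f^{(1)}\big)-\log\Ex g(X)g(Y).
\]
This yields both \eqref{eqn:local} and the claim about equality.
Expanding \eqref{eqn:hyper} to second order around $g=1$ gives $\lambda_2\le a$.
\end{proof}

In a bipartite graph we let $X$ be the left endpoint and $Y$ the right one.
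For any distribution $\nu$ on the edges, write $D_{XY}$, $D_X$ and $D_Y$ for the Kullback--Leibler divergences of $\nu$ and of its two marginals from those of the graph.
Then \eqref{eqn:local} reads
\begin{equation}\label{eqn:bip-ent}
  D_X+D_Y\le pD_{XY}.
\end{equation}
By scaling $g$ separately on the two sides, \eqref{eqn:hyper} is equivalent to
\begin{equation}\label{eqn:bip-hyper}
  \Ex u(X)h(Y)\le\norm u_p\norm h_p\qquad\text{for all }u,h\ge0.
\end{equation}
The bound $\lambda_2\le a$ says that $\Cov(u(X),h(Y))\le a\sqrt{\Var(u)\Var(h)}$.

We will need the trickling down theorem for infinite complexes as well.
The argument is that of \citet{Zuk03} and \citet{Opp18}.

\begin{lemma}\label{lem:spectral}
Let $\cC$ be connected, and suppose that all vertex links have $\lambda_2\le a<1/2$, where $a\ge0$.
Then the spectrum of $G$ avoids the interval $(\frac a{1-a},1)$.
If $w(\cC)=\infty$, then $\norm G_{L^2\to L^2}<1$.
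\end{lemma}

\begin{proof}
For $g\in L^2(\mu)$ and a vertex $z$, the assumption on the link of $z$ gives
\[
  \Ex[g(x_2)g(x_3)\mid x_1=z]\le a\,G(g^2)(z)+(1-a)\,Gg(z)^2.
\]
Integrating over $z$ shows that $G\preceq aI+(1-a)G^2$.
So every point $t$ of the spectrum satisfies $(1-t)(a-(1-a)t)\ge0$, which is the first claim.

If $1$ is in the spectrum, then it is isolated, and hence an eigenvalue.
Its eigenfunction is constant by connectedness, so $w(\cC)<\infty$.
Finally, the norm of $G$ is the top of its spectrum, because $\abs{\langle g,Gg\rangle}\le\langle\abs g,G\abs g\rangle$.
\end{proof}

\section{Finiteness of the fundamental group}

Lemma~\ref{lem:spectral} uses \eqref{eqn:hyper} only for functions close to a constant.
The full inequality also compares the norms of $G$ on different $L^t$ spaces.
When $s$ is large enough, this comparison forces all these norms to equal one.

\begin{theorem}\label{thm:main}
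Let $\cC$ be a connected, locally finite, weighted complex whose vertex links are $s$-contracting.
Suppose that either
\begin{enumerate}
  \item $s>3/2$; or
  \item $\cC$ is tripartite and $s>\sqrt2$.
\end{enumerate}
Then $w(\cC)<\infty$ and $\pi_1(\cC)$ is finite.
\end{theorem}

\begin{proof}
It is enough to show that $w(\cC)<\infty$, since we can then apply this to $\widetilde\cC$ and use \eqref{eqn:cover}.
Suppose that $w(\cC)=\infty$.
In both cases $a<1/2$.
By Lemmas~\ref{lem:dual} and~\ref{lem:spectral}, $r:=\norm G_{L^2\to L^2}$ satisfies $0<r<1$.

\smallskip
\emph{Case (1).}
Let $g\ge0$ have $\norm g_2=1$.
Then $\norm{g^p}_s=1$, since $ps=2$.
Applying \eqref{eqn:hyper} in each vertex link,
\begin{equation}\label{eqn:garland}
  \langle g,Gg\rangle=\int g(x_2)g(x_3)\le\int\big(G(g^p)\big)^{s}\,\mathrm d\mu\le\norm G_{L^s\to L^s}^s.
\end{equation}
The Riesz--Thorin theorem between $L^1$ and $L^2$ gives $\norm G_{L^s\to L^s}\le r^{2(s-1)/s}$.
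Taking the supremum over $g$, we get $r\le r^{2s-2}$.
This is impossible, as $2s-2>1$.

\smallskip
\emph{Case (2).}
Now order each facet so that $x_i\in V_i$, and give $V_i$ the marginal measure of $x_i$.
For $i\ne j$ let $G_{ij}h:=\Ex[h(x_j)\mid x_i]$, and for $0\le\theta\le1$ let
\[
  R(\theta):=\max_{i\ne j}\norm{G_{ij}}_{L^{1/\theta}(V_j)\to L^{1/\theta}(V_i)}.
\]
We have $0<R\le1$.
Since $G_{ji}$ is the adjoint of $G_{ij}$, we have $R(\theta)=R(1-\theta)$.
By the Riesz--Thorin theorem, $\log R$ is convex.

We first check that $R(1/2)<1$.
Otherwise, after renaming the colours, for every $\eps>0$ there are unit vectors $u\in L^2(V_1)$ and $h\in L^2(V_2)$ with $\int u(x_1)h(x_2)\ge1-\eps$.
Let $\alpha=\norm{G_{31}u}_2$ and $\beta=\norm{G_{32}h}_2$.
The covariance bound in the links of $V_3$ and the Cauchy--Schwarz inequality give
\[
  1-\eps\le\alpha\beta+a\sqrt{(1-\alpha^2)(1-\beta^2)}\le a+(1-a)\alpha\beta.
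\]
So $\alpha\to1$ as $\eps\to0$.
Let $g$ be equal to $u$, $h$ and $G_{31}u$ on the three colours.
Then $\int(g(x_1)-g(x_2))^2\le2\eps$ and $\int(g(x_1)-g(x_3))^2=1-\alpha^2$.
Hence $\langle g,Gg\rangle/\norm g_2^2\to1$, which contradicts $r<1$.
By log-convexity, $R(\theta)<1$ for all $0<\theta<1$.

Now fix $\theta:=1/(1+p)$ and $t:=1+p-p^2$.
As $1\le p<\sqrt2$, we have $0<t\le1$, and
\[
  p\theta=1-\theta,\qquad p(1-\theta)=1-t\theta.
\]
Let $\{i,j,k\}=\{1,2,3\}$, and let $u\in L^{1/\theta}(V_i)$ and $h\in L^{1/(1-\theta)}(V_j)$ be nonnegative unit vectors.
By \eqref{eqn:bip-hyper} in the links of $V_k$, followed by H\"older's inequality,
\begin{align*}
  \int u(x_i)h(x_j)&\le\int\big(G_{ki}u^p\big)^{1/p}\big(G_{kj}h^p\big)^{1/p}\\
  &\le\norm{G_{ki}u^p}_{1/(p\theta)}^{1/p}\norm{G_{kj}h^p}_{1/(p(1-\theta))}^{1/p}
  \le R(1-\theta)^{1/p}R(1-t\theta)^{1/p}.
\end{align*}
Take the supremum over $u,h,i,j$, and use the symmetry and log-convexity of $R$.
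We obtain
\[
  R(\theta)^p\le R(\theta)R(t\theta)\le R(\theta)^{1+t}.
\]
But $1+t-p=2-p^2>0$ and $0<R(\theta)<1$, a contradiction.
\end{proof}

\subsection{Higher homotopy groups}

In higher dimensions it suffices to look at the links of codimension two, as in Garland's theorem.
We run the down-up walk on the universal cover and show that it converges.
The computation is of Bakry--\'Emery type.
See \citet{CDP09} for this method in discrete spaces, and \citet{CL26} for the variance version on simplicial complexes.

\begin{theorem}\label{thm:homotopy}
Let $\cC$ be a finite connected complex all of whose links are connected.
Suppose that the link of every face of cardinality $d-2$ is $s$-contracting, where $s>2-1/d$.
Then $\pi_k(\cC)$ is finite for all $1\le k\le d-2$.
\end{theorem}

\begin{proof}
We work on the ordered facets of $\widetilde\cC$.
Let $P_i$ be the conditional expectation given all coordinates except $x_i$.
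Then $P:=\frac1d\sum_iP_i$ preserves symmetric functions, on which it is the down-up walk.
This walk is irreducible because $\widetilde\cC$ and its links are connected.

Let $\phi$ be a symmetric probability density supported on one facet, and define
\[
  f_0:=\sum_{k\ge0}2^{-k-1}P^k\phi,\qquad f_t:=e^{dt(P-I)}f_0.
\]
Each $f=f_t$ is a positive symmetric probability density with $Pf\le2f$.
Thus $P_1f\le2df$ and $\vert\dot f\vert\le df$.
As $\cC$ is finite, we also have $f\le CP_1f$ for a constant $C$.
So $u:=\log(f/P_1f)$ is uniformly bounded, and we may differentiate $\delta(t):=\int fu$ under the integral:
\[
  \dot\delta=\int\dot fu=\sum_{j=1}^d\Big(\int(P_jf)u-\delta\Big).
\]

By Jensen's inequality $P_1u\le0$, so the term $j=1$ is at most $-\delta$.
For $j\ne1$, condition on the coordinates other than $x_1$ and $x_j$.
Inside this link, $P_1e^u=1$, so the Gibbs principle and the chain rule give
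\[
  \Ex[(P_jf)u]\le\Ex\Big[P_jf\log\frac{P_jf}{P_1P_jf}\Big]\le\Ent(P_jf).
\]
By symmetry $\Ent(P_jf)=\Ent(P_1f)=\Ent(f)-\Ex[fu]$.
Hence \eqref{eqn:local} gives $\Ent(P_jf)\le\Ex[fu]/(s-1)$.
Integrating over the links, we obtain
\[
  \dot\delta\le-\delta+(d-1)\frac{2-s}{s-1}\,\delta=-\frac{ds-2d+1}{s-1}\,\delta.
\]
So $\delta$ decays exponentially.

By Pinsker's inequality, $\norm{f-P_if}_1\le\sqrt{2\delta}$ for every $i$.
Therefore $\Vert\dot f\Vert_1$ is integrable in time, and $f_t$ converges in $L^1$ to a symmetric probability density fixed by every $P_i$.
This density is constant, so $w(\widetilde\cC)<\infty$.
Thus $\pi_1(\cC)$ and $\widetilde\cC$ are finite.

By Lemma~\ref{lem:dual}, the links of codimension two have $\lambda_2\le a<1/(d-1)$.
A finite connected complex with connected links and this property has $H_k(\,\cdot\,;\mathbb Q)=0$ for $1\le k\le d-2$ \citep{Gar73,Opp18}.
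So the integral homology groups of $\widetilde\cC$ are finite in these degrees.
Since $\widetilde\cC$ is simply connected, the same is true of its homotopy groups \citep{Ser53}.
Finally, $\pi_k(\cC)=\pi_k(\widetilde\cC)$ for $k\ge2$.
\end{proof}

\section{Descent of entropy contraction}

Once the universal cover is known to be finite, we can bound its size by showing that its graph contracts entropy.
We start with a compactness lemma.

\begin{lemma}\label{lem:extremal}
For a finite connected weighted graph with at least two edges, let $\eta$ be the supremum of $\Ent(f^{(1)})/\Ent(f)$ over nonconstant $f\ge0$.
Then either $\eta\le(1+\lambda_2)/2$ or the supremum is attained.
In both cases $\eta<1$.
\end{lemma}

\begin{proof}
Take a maximising sequence $f_n$ with $\Ex f_n=1$ that converges to some $f$.
If $f=1$, then $\Ent(f_n)=(\frac12+o(1))\Var(f_n)$, and likewise for $f_n^{(1)}$.
Since $\Var(f_n^{(1)})\le\frac{1+\lambda_2}2\Var(f_n)$, we are in the first case.
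Otherwise $f$ attains the supremum.
If $\eta=1$, equality in Jensen's inequality would make $f$ constant on the edges at each vertex, and hence constant.
\end{proof}

\begin{theorem}\label{thm:descent}
Let $\cC$ be a finite connected complex whose vertex links are $s$-contracting.
\begin{enumerate}
  \item If $s>3/2$, then the graph of $\cC$ is $(2s-2)$-contracting.
  \item If $\cC$ is tripartite and $s>\sqrt2$, then the graph of $\cC$ is $(s+1-2/s)$-contracting.
  Moreover, for every ordered pair of distinct colours, every distribution on the edges between them satisfies
  \begin{equation}\label{eqn:asym}
    D_X+\frac{D_Y}p\le\frac{D_{XY}}{2-p}.
  \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\eta=(1+b)/2$ be the constant of Lemma~\ref{lem:extremal} for the graph of $\cC$, so that $b<1$.
We must show that $b\le2a/(1-a)$.
Suppose not.
By Lemma~\ref{lem:spectral}, $\lambda_2(G)\le a/(1-a)<b$, so the supremum is attained.

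Put $q=1+b$.
By Lemma~\ref{lem:dual}, $\norm g_q^2-\langle g,Gg\rangle\ge0$ for all $g\ge0$, and equality holds for some nonconstant $g$ with $\norm g_q=1$.
Differentiating in $g(v)$ gives $Gg(v)=g(v)^b$ when $g(v)>0$, and $Gg(v)\le0$ when $g(v)=0$.
Thus $Gg=g^b$ everywhere.
By H\"older's inequality,
\[
  G(g^p)\le(Gg)^{1-a/b}\big(G(g^q)\big)^{a/b}=g^{b-a}\big(G(g^q)\big)^{a/b}.
\]
Let $\gamma=2a/(bp)<1$ and $t=2b(b-a)/(bp-2a)>0$.
The first inequality in \eqref{eqn:garland} and another use of H\"older's inequality give
\[
  1=\langle g,Gg\rangle\le\Ex\Big[g^{2(b-a)/p}\big(G(g^q)\big)^\gamma\Big]\le\big(\Ex g^t\big)^{1-\gamma}.
\]
On the other hand,
\[
  q-t=\frac{(1-b)\big((1-a)b-2a\big)}{bp-2a}>0.
\]
As $g$ is not constant, $\Ex g^t<(\Ex g^q)^{t/q}=1$, a contradiction.

(2) Let $\kappa$ be the least constant such that $D_X+D_Y/p\le\kappa D_{XY}$ for all ordered pairs of colours and all distributions.
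The graph between two colours is connected, because a path through a vertex of the third colour can be rerouted through the link of that vertex.
So Lemma~\ref{lem:extremal} and $D_X\le D_{XY}$ give $\kappa<1+1/p$.
Suppose that $\kappa>1/(2-p)$.
Then $t:=\kappa p(2-p)-1$ lies in $[0,1]$.

Given a distribution of $(X,Y)$, complete the edge to a facet $(X,Y,Z)$ with probability proportional to $w$.
We extend the notation for divergences in the obvious way, so that $D_{XYZ}=D_{XY}$.
Apply \eqref{eqn:bip-ent} in the link of $Z$ and average.
By the chain rule,
\[
  D_{XZ}+D_{YZ}-(2-p)D_Z\le pD_{XY}.
\]
The definition of $\kappa$ and the inequality $D_{XZ}\ge D_X$ give
\[
  \kappa D_{YZ}\ge D_Y+\frac{D_Z}p,\qquad \kappa D_{XZ}\ge t\Big(D_X+\frac{D_Z}p\Big)+(1-t)\kappa D_X.
\]
By the choice of $t$, the terms in $D_Z$ cancel when we combine these three inequalities.
We get $AD_X+D_Y\le p\kappa D_{XY}$, where $A:=t+(1-t)\kappa$ satisfies
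\[
  A-p=\big((2-p)\kappa-1\big)\big(p+1-p\kappa\big)>0.
\]
Adding $A/p-1$ times the inequality $D_Y\le D_{XY}$ yields
\[
  A\Big(D_X+\frac{D_Y}p\Big)\le\Big(p\kappa+\frac Ap-1\Big)D_{XY}.
\]
The minimality of $\kappa$ now gives $\kappa(A-p)\le(A-p)/p$.
This is absurd, as $\kappa>1$, and so \eqref{eqn:asym} holds.

Add \eqref{eqn:asym} to the same inequality with the two colours exchanged.
This gives $D_X+D_Y\le qD_{XY}$ with $2/q=s+1-2/s$.
For $g\ge0$ let $n_i$ be its norm in $L^q(V_i)$.
By \eqref{eqn:bip-hyper},
\[
  \langle g,Gg\rangle\le\frac{n_1n_2+n_2n_3+n_3n_1}3\le\Big(\frac{n_1+n_2+n_3}3\Big)^2\le\norm g_q^2.
\]
Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:order}
Let $\cC$ be a connected complex on $N$ vertices whose vertex links are $s$-contracting.
\begin{enumerate}
  \item If $s>3/2$, then $\abs{\pi_1(\cC)}\le2N^{(2-s)/(2s-3)}$.
  \item If $\cC$ is tripartite and $s>\sqrt2$, then $\abs{\pi_1(\cC)}\le N^{(2-s)/(s^2-2)}$.
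\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $m:=\abs{\pi_1(\cC)}$ is finite, so Theorem~\ref{thm:descent} applies to $\widetilde\cC$ with its weights normalised.
The neighbours of any vertex of $\widetilde\cC$ have distinct images in $\cC$, so together they have measure at most $1/m$.

(1) Choose a vertex $v$ of $\widetilde\cC$ of measure at least $1/(mN)$, and condition a random edge to contain $v$.
This distribution has divergence $W\le\log(mN/2)$.
Its vertex marginal has mass $1/2$ on $v$ and mass $1/2$ on the neighbours of $v$, so it has divergence at least $\frac12W+\frac12\log(m/2)$.
Theorem~\ref{thm:descent} gives $(s-1)\log(m/2)\le(2-s)W$, and the bound follows.

(2) Choose $v$ of measure at least $1/(mN)$ within the first colour.
Condition a random edge between the first two colours on $X=v$.
Then $D_{XY}=D_X\le\log(mN)$ and $D_Y\ge\log m$.
By \eqref{eqn:asym},
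\begin{equation}\label{eqn:star}
  D_Y\le\frac{a(1+a)}{1-a}\,D_X=\frac{2-s}{s(s-1)}\,D_X,
\end{equation}
and the bound follows.
\end{proof}

\section{Tightness}

To build examples we need ways to verify \eqref{eqn:local}.
In the next lemma $\mu$ denotes the law of the random edge of a bipartite graph, as well as its marginals.

\begin{lemma}\label{lem:criterion}
Let $1<s<2$.
A finite weighted bipartite graph is $s$-contracting in each of the following cases.
\begin{enumerate}
  \item Its second singular value is at most $\lambda$, we have $\mu(x,y)\le K\mu(x)\mu(y)$ for all $x,y$, and $\lambda^{2a}K^{1-a}\le a^{1+a}$.
  \item The graph is fixed, its weights depend on a parameter $\eps$, and $\eps$ is small enough.
  Here we assume that, as $\eps\to0$, some edge has $\mu(x_0,y_0)\to1$, and $\mu(x,y)=o\big((\mu(x)\mu(y))^{1/p}\big)$ whenever $x\ne x_0$ and $y\ne y_0$.
\end{enumerate}
\end{lemma}

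\begin{proof}
For $1<p\le2$ and real $u$, we have $(\Ex u)^2+(p-1)\norm{u-\Ex u}_p^2\le\norm u_p^2$ \citep{BCL94,RX16}.
Suppose that
\begin{equation}\label{eqn:cov}
  \abs{\Cov(u(X),h(Y))}\le a\norm u_p\norm h_p\qquad\text{for all real }u,h.
\end{equation}
Then $\Ex u(X)h(Y)\le\Ex u\Ex h+a\norm{u-\Ex u}_p\norm{h-\Ex h}_p$, and \eqref{eqn:bip-hyper} follows by Cauchy--Schwarz.
So it suffices to prove \eqref{eqn:cov}.

In case (1), the operator $h\mapsto\Ex[h(Y)\mid X]-\Ex h$ has norm at most $\lambda$ on $L^2$, and at most $K$ from $L^1$ to $L^\infty$.
By the Riesz--Thorin theorem, its norm from $L^p$ to the dual of $L^p$ is at most $\lambda^{2a/p}K^{(1-a)/p}\le a$.

In case (2), subtract $u(x_0)$ from $u$ and $h(y_0)$ from $h$, which does not change the covariance.
Once $x_0$ is the heaviest vertex on its side, $\abs{u(x)-u(x_0)}\le2\mu(x)^{-1/p}\norm u_p$, and similarly for $h$.
Hence
\[
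  \abs{\Cov(u(X),h(Y))}\le4\norm u_p\norm h_p\sum_{x\ne x_0,\ y\ne y_0}\frac{\mu(x,y)+\mu(x)\mu(y)}{(\mu(x)\mu(y))^{1/p}},
\]
and the sum tends to zero.
\end{proof}

Our main example is a cylinder whose weights decay along its axis.
Weights separated by orders of magnitude were used by \citet{Zhu26} to make local eigenvalues small.
For entropy, the ratios between these orders determine the contraction factor.

\begin{theorem}\label{thm:tight}
Let $1<s<2$.
\begin{enumerate}
  \item If $s<\sqrt2$, there is a connected, locally finite, tripartite complex with $s$-contracting vertex links, infinite total weight, and fundamental group $\mathbb Z$.
  \item If $s'>\max\{1,\,s+1-2/s\}$, there is a finite connected tripartite complex with $s$-contracting vertex links whose graph is not $s'$-contracting.
\end{enumerate}
\end{theorem}

\begin{proof}
Take one vertex of each colour at each \emph{level} $n\in\mathbb Z$.
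Three vertices of distinct colours form a facet if their highest and lowest levels differ by exactly one.
The six facets between two consecutive levels form an annulus, so the complex is an infinite cylinder.

Choose exponents with $A_{n-1}<B_n<A_n$ for all $n$.
Give weight $\eps^{A_n}$ to the facets with levels $(n+1,n,n)$ in any order, and weight $\eps^{B_n}$ to those with levels $(n,n,n-1)$.
The link of a vertex at level $n$ is a hexagon, whose edges are as follows.
\[
\begin{array}{c|cccc}
  \text{levels}&(n-1,n-1)&(n-1,n)&(n,n+1)&(n+1,n+1)\\ \hline
  \text{weight}&\eps^{A_{n-1}}&\eps^{B_n}&\eps^{A_n}&\eps^{B_{n+1}}
\end{array}
\]
The first edge is the heaviest.
Within the link, the vertices at levels $n$ and $n+1$ have measure of order $\eps^{B_n-A_{n-1}}$ and $\eps^{A_n-A_{n-1}}$, respectively.
Only the last two kinds of edges are disjoint from the heaviest one.
So Lemma~\ref{lem:criterion}(2) applies provided that
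\begin{equation}\label{eqn:exponents}
  B_n-A_{n-1}<a\,(A_n-A_{n-1})\qquad\text{and}\qquad B_{n+1}-A_n>(s-1)(A_n-A_{n-1}).
\end{equation}

(1) If $s<\sqrt2$, then $s-1<a$.
Choose $\sigma\in(s-1,a)$, and let $A_n=n$ and $B_{n+1}=n+\sigma$.
Then \eqref{eqn:exponents} holds.
All links are the same up to scaling, so one value of $\eps$ works for all of them.
The total weight is clearly infinite.

(2) Choose $\sigma>s-1$ and $\rho>\max\{1,\sigma/a\}$.
Keep only the levels $0,\dots,L$, and add the facet with levels $(0,0,0)$, with weight $1$.
Let
\[
  A_{-1}=0,\qquad A_n=1+\rho+\dots+\rho^n,\qquad B_{n+1}=A_n+\sigma\rho^n\qquad(n\ge0).
\]
Then \eqref{eqn:exponents} holds for $1\le n<L$.
In a link at level $0$, only the edge with levels $(1,1)$ is disjoint from the heaviest edge.
It requires the second inequality in \eqref{eqn:exponents} for $n=0$, which holds.
In a link at level $L$, no edge is disjoint from the heaviest one.
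So all vertex links are $s$-contracting for small $\eps$.

Let $f$ be the indicator of an edge with both ends at level $L$.
This edge has measure of order $\eps^{B_L}$, and its ends have measure of order $\eps^{A_{L-1}}$.
Hence, letting first $\eps\to0$ and then $L\to\infty$,
\[
  \frac{\Ent(f)}{\Ent(f^{(1)})}\longrightarrow\frac{B_L}{A_{L-1}}\longrightarrow1+\sigma-\frac\sigma\rho.
\]
The infimum of the last expression over our choices of $\sigma$ and $\rho$ is $\max\{1,s-a\}$, and $s-a=s+1-2/s$.
\end{proof}

Next we show that finiteness cannot be improved to triviality, and that the exponent in Corollary~\ref{cor:order}(2) is tight up to a factor tending to $1$ as $s\to2$.
We keep the triangles on which a random labelling is consistent, an idea used by \citet{GW16} and \citet{Dik23}.

\begin{proposition}\label{prop:random}
For every $1<s<2$ there is $c>0$ such that the following holds for all large $n$.
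For every group $\Gamma$ of order at most $cn^{(2-s)/2}$, there is a connected tripartite complex on $3n$ vertices, with $s$-contracting vertex links, whose fundamental group maps onto $\Gamma$.
\end{proposition}

\begin{proof}
Let $m=\abs\Gamma$, and take $n$ vertices of each colour.
For each pair of vertices of distinct colours, choose $\ell(x,y)=\ell(y,x)^{-1}\in\Gamma$ independently and uniformly.
The facets are the triples with $\ell(x,y)\ell(y,z)\ell(z,x)=1$, and they have equal weights.
Each link is then a random bipartite graph with edge probability $1/m$.

With probability tending to one, all degrees in all links lie between $n/(2m)$ and $3n/(2m)$, by the Chernoff bound.
With probability tending to one, each biadjacency matrix also differs from its expectation by $O(\sqrt n)$ in operator norm \citep[Theorem~4.4.5]{Ver18}.
As the expectation has rank one, we may take $\lambda=O(m/\sqrt n)$ and $K=6m$ in Lemma~\ref{lem:criterion}(1).
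Its condition becomes $m^{1+a}\le c'n^a$ for a constant $c'>0$, and $a/(1+a)=(2-s)/2$.

Since all degrees are positive, every pair of vertices of distinct colours is an edge.
Multiplying labels along closed walks defines a homomorphism from the fundamental group to $\Gamma$.
Fix distinct $x,x'\in V_1$.
The $n$ products $\ell(x,y)\ell(y,x')$ with $y\in V_2$ are independent and uniform, so with probability tending to one they cover $\Gamma$.
Then the homomorphism is onto.
\end{proof}

\subsection{Comparison with \texorpdfstring{\citet{Zuk03}}{Zuk (2003)}}\label{sec:comparison}

Let $\Gamma$ be generated by a finite symmetric set $A$ with $1\notin A$.
Let $L(A)$ be the graph on $A$ in which $x$ and $y$ are adjacent when $x^{-1}y\in A$.
\.Zuk's criterion states that $\Gamma$ has property~(T) if $L(A)$ is connected and $\lambda_2<1/2$.
Theorem~\ref{thm:main} gives a criterion for finiteness in terms of the same graph.

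\begin{corollary}\label{cor:groups}
Suppose that $L(A)$ has $n$ vertices and is $D$-regular with $D\ge1$.
Suppose that all eigenvalues of its random walk, other than the trivial one, have absolute value at most $\lambda$.
If
\[
  \lambda^{2a}(n/D)^{1-a}\le a^{1+a}\qquad\text{for some }0<a<\sqrt2-1,
\]
then $\Gamma$ is finite and $\abs\Gamma\le n^{(1-a)/(1-2a-a^2)}$.
\end{corollary}

\begin{proof}
Take three copies of $\Gamma$ as colours.
The facets are the triples $(g_1,g_2,g_3)$ with $g_i^{-1}g_j\in A$ for all $i\ne j$, and they have equal weights.
This complex is connected, and each vertex link is the bipartite double cover of $L(A)$.
By Lemma~\ref{lem:criterion}(1), the links are $s$-contracting with $s=2/(1+a)>\sqrt2$.
So $\Gamma$ is finite by Theorem~\ref{thm:main}.
The bound follows from \eqref{eqn:star} with $D_X=\log\abs\Gamma$ and $D_Y=\log(\abs\Gamma/n)$.
\end{proof}

For example, if $\lambda=O(D^{-1/2})$ and $n$ is large, the corollary applies as soon as $D\ge n^{0.59}$.

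Finally, \.Zuk's threshold limits how far Theorem~\ref{thm:main} could be improved for finite complexes.
For every prime power $q$, the Bruhat--Tits building of $\mathrm{PGL}_3(\mathbb F_q((t)))$ covers finite tripartite complexes \citep{LSV05}.
Their fundamental groups are infinite, and their vertex links are the incidence graph of the projective plane of order $q$.
This graph has $\lambda=\sqrt q/(q+1)$ and $K=(q^2+q+1)/(q+1)$, so $\lambda^{2a}K^{1-a}=O(q^{1-2a})$.
By Lemma~\ref{lem:criterion}(1), it is $s$-contracting for any fixed $s<4/3$ once $q$ is large.
The threshold for finite tripartite complexes therefore lies in $[4/3,\sqrt2]$, and we leave its value open.

\end{document}
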